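\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\newcommand{\innerp}[2]{\langle #1, #2 \rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}

\title{Squared-Norm Empirical Process via Self-Normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
This note gives a short, self-contained proof of the bound of Vu and Lei on the
squared-norm empirical process in a Banach space, and hence of the theorem of
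Mendelson from which they derived it. The proof consists of a self-normalized
inequality, obtained from Taylor's formula, and one pass of ordinary chaining.
We conclude by recovering their application to sample covariance matrices.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
Let $X, X_1,\ldots,X_n$ be i.i.d.\ random variables and let $G$ be a countable
class of measurable functions with values in a Banach space $(B,\norm{\cdot})$.
For a real random variable $Y$, write
$\norm{Y}_{\psi_\alpha} = \inf\{c>0 : \E \exp(\abs{Y/c}^\alpha) \leq 2\}$. Put
\begin{equation*}
  Z_g = \frac{1}{n}\sum_{i=1}^n \norm{g(X_i)}^2 - \E\norm{g(X)}^2 \,,
  \qquad
  d(g,h) = \norm[\big]{\norm{g(X)-h(X)}}_{\psi_2} \,,
\end{equation*}
and $d_{\psi_\alpha}(G) = \sup_{g\in G}\norm[\big]{\norm{g(X)}}_{\psi_\alpha}$.
Vu and Lei bounded the process $(Z_g)$ in terms of Talagrand's $\gamma_2$
functional, whose definition is recalled in Section~\ref{sec:chaining}:
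\begin{theorem}[{\citet[Theorem 3.1]{VuLei}}]
  \label{thm:vu-lei}
  There are absolute constants $c_1,c_2,c_3>0$ with the following property.
  If $G=-G$ and $t \geq c_1$, then with probability at least
  $1-2\exp(-c_2t^{2/5})$,
  \begin{equation*}
    \sup_{g\in G}\abs{Z_g}
    \leq
    c_3 t \biggl\{
      \frac{d_{\psi_1}(G)\,\gamma_2(G,d)}{\sqrt{n}} + \frac{\gamma_2^2(G,d)}{n}
    \biggr\} \,.
  \end{equation*}
\end{theorem}
Their proof is a reduction to the real-valued, mean-zero case, due to
\citet{Mendelson2010}, and that case carries the difficulty. It rests on uniform
estimates for the largest coordinates of the vectors $(g(X_i))_{i\leq n}$, a
decomposition of these vectors, and a further chaining for a conditional
Bernoulli process. The most direct route we know in the literature is Theorem~1.13
of \citet{Mendelson2016}, which builds on \citet{MendelsonPaouris}. That result is
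more general and already has an exponential tail in $t$, but it too goes through
symmetrization and a level-by-level analysis of large and small coordinates. The
shorter arguments of \citet{Dirksen} and \citet{Bednorz} give $d_{\psi_2}(G)$ in
place of $d_{\psi_1}(G)$, and the ratio of the two can be arbitrarily large.
\citet{Liaw} need only an increment inequality and standard chaining, as we do,
but they treat linear functionals of an isotropic vector, again with a bound in
terms of its $\psi_2$ norm.

The purpose of this note is to prove Theorem~\ref{thm:vu-lei} from the
definitions. An increment $Z_g-Z_h$ is a centered average of products $UW$, where
$U=\norm{g(X)}-\norm{h(X)}$ and $W=\norm{g(X)}+\norm{h(X)}$. In the next section
we show that such an average is subgaussian at every deviation level, provided
that it is measured against a scale that includes the empirical $L_2$ norm of
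$W$. All links of a chain can then be treated alike. The empirical norm is in turn
controlled by $\sup_g \abs{Z_g}$, so it can be absorbed into the left side of the
final inequality.

\section{Self-Normalization}
\label{sec:self-normalization}
The lemma below comes from verifying the canonical assumption of
\citet{delaPena}. Doing so by a pointwise inequality follows \citet{BercuTouati}
and \citet{Delyon}, and a similar negative quadratic term appears in the offset
processes of \citet{Liang}. The usual self-normalized bounds for $\sum_i U_iW_i$
involve $\sum_i U_i^2W_i^2$. What we need is a bound that involves only
$\sum_i W_i^2$, with no assumption on the dependence between $U$ and $W$.

\begin{lemma}
  \label{lem:self-normalized}
  Let $(U,W),(U_1,W_1),\ldots,(U_n,W_n)$ be i.i.d.\ pairs of real random
  variables with $\norm{U}_{\psi_2}$ and $\norm{W}_{L_4}$ finite, and put
  \begin{equation*}
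    S = \frac{1}{n}\sum_{i=1}^n U_iW_i - \E UW \,,
    \qquad
    V = \frac{1}{n}\sum_{i=1}^n W_i^2 + \norm{W}_{L_4}^2 \,.
  \end{equation*}
  For any constants $u,r>0$, with probability at least $1-2e^{-u}$,
  \begin{equation*}
    \abs{S} \leq \norm{U}_{\psi_2}\sqrt{\frac{u}{n}}\,\Bigl(r+\frac{V}{2r}\Bigr) \,.
  \end{equation*}
\end{lemma}
\begin{proof}
  Fix $x\in\Real$ and let $\varphi(a)=\exp(ax-a^2/2)$. Then $\varphi(0)=1$,
  $\varphi'(0)=x$ and, with $v=(x-a)^2$,
  \begin{equation*}
    \varphi''(a) = (v-1)e^{-v/2}\,e^{x^2/2} \leq \tfrac12 e^{x^2/2} \,,
  \end{equation*}
  because the maximum of $(v-1)e^{-v/2}$ is $2e^{-3/2}<1/2$. By Taylor's formula,
  \begin{equation}
    \label{eq:pointwise}
    \exp(ax-a^2/2) \leq 1+ax+\tfrac14 a^2e^{x^2/2}
    \quad\text{for all } a,x\in\Real \,.
  \end{equation}
  The case $U=0$ is trivial, so by scaling we may assume $\norm{U}_{\psi_2}=1$.
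  Then $\E e^{U^2}\leq 2$, and $\E W^2e^{U^2/2}\leq\sqrt2\,\norm{W}_{L_4}^2$ by
  Cauchy--Schwarz. For $\lambda\in\Real$, taking $x=U$ and $a=\lambda W$ in
  \eqref{eq:pointwise} gives
  \begin{align*}
    \E\exp\bigl(\lambda UW-\tfrac12\lambda^2W^2\bigr)
    &\leq 1+\lambda\E UW+\tfrac12\lambda^2\norm{W}_{L_4}^2 \\
    &\leq \exp\bigl(\lambda\E UW+\tfrac12\lambda^2\norm{W}_{L_4}^2\bigr) \,.
  \end{align*}
  Since the pairs are independent, $\E\exp(n\lambda S-n\lambda^2V/2)\leq1$. For
  $\lambda>0$, Markov's inequality applied at $\lambda$ and at $-\lambda$ shows
  that $\abs{S}\leq u/(n\lambda)+\lambda V/2$ with probability at least
  $1-2e^{-u}$. Take $\lambda=r^{-1}\sqrt{u/n}$.
\end{proof}

\section{Chaining}
\label{sec:chaining}
\begin{definition}[\citet{Talagrand}]
  A sequence $(\mathcal{A}_s)_{s\geq0}$ of partitions of $G$ is
  \emph{admissible} if each refines the one before, $\mathcal{A}_0=\{G\}$, and
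  $\mathcal{A}_s$ has at most $2^{2^s}$ cells. Writing $\mathcal{A}_s(g)$ for the
  cell of $g$ and $\Delta$ for the $d$-diameter,
  \begin{equation*}
    \gamma_2(G,d) \coloneqq
    \inf_{(\mathcal{A}_s)\text{ admissible}}\ \sup_{g\in G}\,
    \sum_{s\geq0}2^{s/2}\Delta(\mathcal{A}_s(g)) \,.
  \end{equation*}
\end{definition}

We now prove Theorem~\ref{thm:vu-lei} in a somewhat stronger form. Two familiar
devices accompany Lemma~\ref{lem:self-normalized}. The chain starts at a level
that depends on $t$, as in \citet{Dirksen}, and the supremum is bounded in terms
of itself, as in \citet{Rudelson}. The triangle inequality for $\norm{\cdot}$ and
the symmetry of $G$ are used as in \citet{VuLei}.

\begin{theorem}
  \label{thm:main}
  Let $t\geq1$, and put
  \begin{equation*}
    \sigma=\sup_{g\in G}\norm[\big]{\norm{g(X)}}_{L_4} \,,
    \qquad
    \varepsilon=\frac{3\gamma_2(G,d)+2\sqrt{t}\,d_{\psi_2}(G)}{\sqrt n} \,.
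  \end{equation*}
  With probability at least $1-2e^{-t}$,
  \begin{equation}
    \label{eq:main}
    \sup_{g\in G}\abs{Z_g}\leq 8\sigma\varepsilon+8\varepsilon^2 \,.
  \end{equation}
  Moreover, if $G=-G$, then on the same event
  \begin{equation}
    \label{eq:symmetric}
    \sup_{g\in G}\abs{Z_g}
    \leq
    96\sqrt t\,\frac{d_{\psi_1}(G)\,\gamma_2(G,d)}{\sqrt n}
    +128\,t\,\frac{\gamma_2^2(G,d)}{n} \,.
  \end{equation}
  In particular, Theorem~\ref{thm:vu-lei} holds with $c_1=c_2=1$ and $c_3=128$.
\end{theorem}
\begin{proof}
  We may assume $0<\varepsilon<\infty$, the other cases being trivial. Passing to
  a subclass increases neither $\sigma$ nor $\varepsilon$, so by exhausting $G$
  with finite subclasses it is enough to prove \eqref{eq:main} for finite $G$.
  Then $M=\max_{g\in G}\abs{Z_g}$ is finite, and $\gamma_2(G,d)$ is attained by an
  admissible sequence $(\mathcal{A}_s)$ whose cells are eventually singletons.

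  Fix $g,h\in G\cup\{0\}$ and let
  \begin{equation*}
    U=\norm{g(X)}-\norm{h(X)} \,, \qquad W=\norm{g(X)}+\norm{h(X)} \,.
  \end{equation*}
  In the notation of Lemma~\ref{lem:self-normalized}, we have $S=Z_g-Z_h$,
  $\norm{U}_{\psi_2}\leq d(g,h)$, and
  \begin{equation*}
    V\leq\frac2n\sum_{i=1}^n\bigl(\norm{g(X_i)}^2+\norm{h(X_i)}^2\bigr)+4\sigma^2
    \leq 4M+8\sigma^2 \,.
  \end{equation*}
  So the lemma with $r=2\sigma+4\varepsilon$ shows that, with probability at
  least $1-2e^{-u}$,
  \begin{equation}
    \label{eq:increment}
    \abs{Z_g-Z_h}
    \leq d(g,h)\sqrt{\frac un}\,
    \Bigl(4\sigma+4\varepsilon+\frac{M}{2\varepsilon}\Bigr) \,.
  \end{equation}

  Let $m\geq0$ be the integer with $2^m\leq t<2^{m+1}$. For $s\geq m$, choose a
  point in each cell of $\mathcal{A}_s$, and let $\pi_sg$ be the point chosen in
  $\mathcal{A}_s(g)$. Set $\pi_{m-1}g=0$. For $s \geq m$ the link
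  $(\pi_sg,\pi_{s-1}g)$ is determined by $\mathcal{A}_s(g)$, so there are at most
  $2^{2^s}$ links at level $s$. Apply \eqref{eq:increment} to each of them with
  $u=2^{s+2}\geq t+2^{s+1}$. The probability that it fails for some link at some
  level is at most
  \begin{equation*}
    \sum_{s\geq m}2^{2^s}\cdot2\exp(-2^{s+2})
    \leq 2e^{-t}\sum_{s\geq0}(2e^{-2})^{2^s}
    \leq 2e^{-t} \,.
  \end{equation*}
  For every $g\in G$ we have the finite telescoping sum
  $Z_g=\sum_{s\geq m}(Z_{\pi_sg}-Z_{\pi_{s-1}g})$, and
  \begin{equation*}
    \sum_{s\geq m}d(\pi_sg,\pi_{s-1}g)\sqrt{\frac{2^{s+2}}{n}}
    \leq
    \frac{2}{\sqrt n}\Bigl(
      \sqrt t\,d_{\psi_2}(G)+\sum_{s>m}2^{s/2}\Delta(\mathcal{A}_{s-1}(g))
    \Bigr)
    \leq\varepsilon \,.
  \end{equation*}
  Thus, when no link fails, summing \eqref{eq:increment} along the chain and
  maximizing over $g$ gives
  \begin{equation*}
    M\leq4\sigma\varepsilon+4\varepsilon^2+M/2 \,,
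  \end{equation*}
  which is \eqref{eq:main}.

  If $G=-G$, then
  $2d_{\psi_2}(G)=\sup_{g\in G}d(g,-g)\leq\Delta(G)\leq\gamma_2(G,d)$, and so
  $\varepsilon\leq4\gamma_2(G,d)\sqrt{t/n}$. Also $\sigma\leq3d_{\psi_1}(G)$,
  because $y^4\leq24(e^y-1)$ for $y\geq0$. These two bounds turn \eqref{eq:main}
  into \eqref{eq:symmetric}. The last assertion follows from $\sqrt t\leq t$ and
  $t^{2/5}\leq t$.
\end{proof}

\section{Sample Covariance Matrices}
\label{sec:covariance}
We finish with the application in Section~4 of \citet{VuLei}, following their
derivation. Let $X$ take values in $\Real^p$, and put $\Sigma=\E XX^T$,
$S_n=n^{-1}\sum_{i=1}^nX_iX_i^T$, and
\begin{equation*}
  K=\sup_{\norm{a}_2=1}\norm{\innerp{a}{X}}_{\psi_2} \,,
\end{equation*}
which we assume to be positive and finite. For a bounded set
$T\subset\Real^{p\times k}$, let
\begin{equation*}
  R=\sup_{A\in T}\norm{A}_F \,,
  \qquad
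  w=\E\sup_{A\in T}\innerp{\Gamma}{A} \,,
\end{equation*}
where the entries of $\Gamma\in\Real^{p\times k}$ are independent $N(0,1)$
variables. Take $G$ to consist of the maps $g_A(x)=A^Tx$ into Euclidean space,
with $A$ ranging over a countable dense subset of $T$. Then
$Z_{g_A}=\innerp{S_n-\Sigma}{AA^T}$, which is continuous in $A$.

For any $A\neq0$, the variable $\norm{A^TX}_2^2/\norm{A}_F^2$ is a convex
combination of the variables $\innerp{a}{X}^2$, where $a$ runs over the
normalized nonzero columns of $A$. By convexity of the exponential,
$\norm[\big]{\norm{A^TX}_2}_{\psi_2}\leq K\norm{A}_F$. Hence
$d(g_A,g_{A'})\leq K\norm{A-A'}_F$ and $d_{\psi_2}(G)\leq KR$. Since
$y^4\leq2(e^{y^2}-1)$, we also have $\sigma\leq2KR$. The majorizing measure
theorem \citep[Theorem 2.1.1]{Talagrand} states that
$\gamma_2(T,\norm{\cdot}_F)\leq Cw$ for an absolute constant $C$, so
$\gamma_2(G,d)\leq CKw$. Inserting these bounds into \eqref{eq:main} gives the
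following.

\begin{corollary}
  There is an absolute constant $c$ such that, for every $t\geq1$, with
  probability at least $1-2e^{-t}$,
  \begin{equation*}
    \sup_{A\in T}\abs{\innerp{S_n-\Sigma}{AA^T}}
    \leq cK^2\biggl\{
      \frac{R(w+R\sqrt t)}{\sqrt n}+\frac{(w+R\sqrt t)^2}{n}
    \biggr\} \,.
  \end{equation*}
\end{corollary}
When $T=-T$ we have $w\geq\sup_{A\in T}\E\abs{\innerp{\Gamma}{A}}=\sqrt{2/\pi}\,R$.
The tail bound in Corollary~4.1 of \citet{VuLei} follows, and integration over $t$
gives their bound on the expectation.

\end{document}
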